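\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pt}{\mathcal{P}_2}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Cb}{\overline{\mathcal{C}}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bn}{\boldsymbol{n}}

\title{Consistency of Multilevel Wasserstein Means\\ via Nearest Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the consistency theorems of Ho et al.\ (2017) for multilevel Wasserstein means. After one real coordinate is added, the whole objective is the squared distance from the data to a point of a fixed set. The optimal values then converge by the triangle inequality, and the estimates by extraction of a subsequence. The population optima must be taken in the closure of the feasible set: two examples show that the statement as originally printed is otherwise false. One further inequality proves consistency on all of $\R^d$, as Ho et al.\ conjectured.
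\end{abstract}

\section{Introduction}

Many data sets come in groups, such as the words of a document or the regions of an image, and one wants to cluster both the points of each group and the groups themselves. The multilevel Wasserstein means (MWM) method of \citet{Ho17} does both by minimizing a single objective. Its main theoretical guarantee is strong consistency, in two parts. The optimal values converge under a second moment condition (their Theorem 4.1), and on a bounded domain the estimates approach the set of population optima (their Theorem 4.2). They expected the second part to hold on $\R^d$ too. The journal version \citep{Huynh21} leaves this open, and suggests confining all atoms to a ball in the manner of \citet{Pollard81}.

For clustering at a single level, consistency has a geometric explanation. \citet{Pollard82} treated K-means as the search for a finitely supported measure nearest to the data in Wasserstein distance, and \citet{LeGouic17} noted that a Wasserstein barycenter is a metric projection. The stability of nearest points under a compactness condition is classical in approximation theory \citep{Efimov61,Singer64}. Related deterministic continuity results for K-means in metric spaces are due to \citet{Jaffe22} and \citet{Groisman26}. MWM appears to be of a different kind, since its global term compares two unknowns with each other. Our observation is that it is nevertheless a single nearest-point problem, to which the classical argument applies in a few lines.

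This paper contributes (i) a proof of both consistency theorems from one identity, using nothing about the form of the constraints; (ii) a necessary correction to the statement of the second theorem, whose original proof treats the feasible set as closed; and (iii) the extension to $\R^d$. The only outside results needed for (i) and (iii), beyond elementary analysis, are the scalar strong law of large numbers and the fact that Wasserstein space is a complete separable metric space.

Section~\ref{sec:back} fixes notation. Section~\ref{sec:near} gives the nearest-point formulation and the two examples. Section~\ref{sec:cons} states the consistency theorems, and Section~\ref{sec:disc} compares the proofs with earlier ones. The complete proof of the two original theorems consists of Section~\ref{sec:form} and Appendices A and B. Appendices C and D concern only the extension and the description of the closure.

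\section{Background}\label{sec:back}

We write $\rho$ for the metric of whichever space is under discussion. On a product, $\rho^2$ is the sum of the squared distances in the factors. For a subset $A$ of a metric space, $\Oc_k(A)$ consists of the probability measures carried by at most $k$ points of $A$, and $\Ec_k(A)$ of those among them with exactly $k$ atoms.

\paragraph{Wasserstein distances}
Let $S$ be a complete separable metric space and $\Pt(S)$ the set of its Borel probability measures with finite second moment. Put
\[
W_2^2(\mu,\nu)=\inf_\pi\int\rho^2(x,y)\,d\pi(x,y),
\]
where $\pi$ runs over the couplings of $\mu$ and $\nu$. Then $(\Pt(S),W_2)$ is again a complete separable metric space \citep[Chapter 6, in particular Theorem 6.18]{Villani09}, so the construction can be repeated to give $\Pt(\Pt(S))$. For a Borel set $A\subset S$ we regard $\Pt(A)$ as a subset of $\Pt(S)$. The following standard facts are proved in Appendix A by the usual rounding to a finite set.

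\begin{lemma}\label{lem:round}
(a) If $S$ is compact, so is $\Pt(S)$.
(b) The empirical measures $P_n$ of an i.i.d.\ sequence with law $P\in\Pt(\R^d)$ satisfy $W_2(P_n,P)\to0$ almost surely.
\end{lemma}

\paragraph{K-means as a nearest-point problem}
For $\Theta\subset\R^d$, an \emph{optimal quantizer} of $P$ is a point of $\Oc_k(\Theta)$ nearest to $P$. Its atoms are optimal K-means centers \citep{Pollard82,Graf00}.

\section{Multilevel clustering as a nearest-point problem}\label{sec:near}

Fix a Borel set $\Theta\subset\R^d$ and positive integers $m,M,k_1,\dots,k_m$. Group $j$ is an i.i.d.\ sequence with law $P^j\in\Pt(\Theta)$, and $P^j_{n_j}$ is the empirical measure of its first $n_j$ terms. We write $\bn=(n_1,\dots,n_m)$, and $\bn\to\infty$ means $\min_jn_j\to\infty$.

\subsection{The formulation}\label{sec:form}

\paragraph{The MWM problem}
A candidate solution is a point $\xi=(\bG,\Hc)$ of
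\[
\mathcal X=\Pt(\R^d)^m\times\Pt(\Pt(\R^d)),
\]
where $\bG=(G_1,\dots,G_m)$ describes the local clusters and $\Hc$ the global ones. With $Q_{\bG}=\frac1m\sum_j\delta_{G_j}$, the population objective is
\[
f(\xi)=\sum_{j=1}^mW_2^2(G_j,P^j)+W_2^2(\Hc,Q_{\bG}).
\]
The empirical objective $f_{\bn}$ has $P^j_{n_j}$ in place of $P^j$. The feasible set, assumed nonempty, and the optimal values are
\[
\Cc=\prod_{j=1}^m\Oc_{k_j}(\Theta)\times\Ec_M(\Pt(\Theta)),\qquad
L=\inf_{\Cc}f,\qquad L_{\bn}=\inf_{\Cc}f_{\bn}.
\]

\paragraph{High level idea}
Treat the global term as one more coordinate, whose observed value is always zero. In the metric space $\Pt(\R^d)^m\times\R$, define
\[
\Phi(\xi)=\bigl(\bG,\,W_2(\Hc,Q_{\bG})\bigr),\quad
p=(P^1,\dots,P^m,0),\quad
p_{\bn}=(P^1_{n_1},\dots,P^m_{n_m},0).
\]
By the definition of the product metric,
\begin{equation}\label{eq:key}
\sqrt{f(\xi)}=\rho(\Phi(\xi),p),\qquad
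\sqrt{f_{\bn}(\xi)}=\rho(\Phi(\xi),p_{\bn}).
\end{equation}
Thus MWM looks for a point of the fixed set $\Phi(\Cc)$ nearest to $p_{\bn}$. Matching $G_j$ with $G_j'$ gives $W_2^2(Q_{\bG},Q_{\bG'})\le\frac1m\sum_jW_2^2(G_j,G'_j)$. Hence $\Phi$, $f$ and $f_{\bn}$ are continuous, and $L$ and $L_{\bn}$ are also the infima over the closure $\Cb$ of $\Cc$ in $\mathcal X$. The sets of population optima in $\Cc$ and in $\Cb$ are
\[
\Fc=\{\xi\in\Cc:f(\xi)=L\},\qquad \Fc^*=\{\xi\in\Cb:f(\xi)=L\}.
\]

\subsection{Why the closure is needed}\label{sec:ex}

As printed, Theorem 4.2 of \citet{Ho17} assumes that $\Theta$ is bounded, that $\Fc\neq\emptyset$, and that each $f_{\bn}$ has a minimizer $\widehat\xi_{\bn}$ in $\Cc$. It concludes that $\rho^2(\widehat\xi_{\bn},\Fc)\to0$ almost surely. Its proof takes $\Cc$ to be compact, which would give $\Fc=\Fc^*$. However, a bounded $\Theta$ need not be closed, and $M$ distinct atoms can merge in a limit. Either defect can make the printed conclusion false, even when $\Fc$ is a single point.

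Fix an irrational $\alpha\in(0,\frac12)$ and put $c=\alpha/(1-\alpha)$. On the line, the law
\[
P=\alpha\delta_{-1}+(1-2\alpha)\delta_0+\alpha\delta_1
\]
has exactly two optimal quantizers for $k=2$, namely $A=\alpha\delta_{-1}+(1-\alpha)\delta_c$ and its mirror image $B$. The optimal quantizers of its empirical measures have rational atoms, and almost surely they accumulate at $A$. These claims and the following examples are verified in Appendix D.

\paragraph{Example 1.}
Let $m=M=1$, $k_1=2$, $P^1=P$ and $\Theta=[-1,1]\setminus\{c\}$. Then $\Fc=\{(B,\delta_B)\}$. Empirical minimizers exist in $\Cc$, but almost surely they accumulate at $(A,\delta_A)$.

\paragraph{Example 2.}
Let $m=M=k_1=k_2=2$, $\Theta=[-2,2]$ and $P^1=P$. Let $P^2$ be the convolution of $A$ with the uniform law on $[-\eta,\eta]$, for a small $\eta>0$. Then $\Fc=\{(B,A,\frac12\delta_A+\frac12\delta_B)\}$. Almost surely, empirical minimizers exist in $\Cc$ for every $\bn$, but their first coordinates accumulate at $A$.

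\medskip
For closed $\Theta$, passing to the closure just means allowing at most $M$ global clusters. This adds optima only in degenerate situations like Example 2.

\begin{proposition}\label{prop:closure}
Let $\Theta$ be closed.

(a) $\Cb=\prod_j\Oc_{k_j}(\Theta)\times\Oc_M(\Pt(\Theta))$.

(b) If $\emptyset\ne\Fc\ne\Fc^*$, then the global term $W_2(\Hc,Q_{\bG})$ vanishes at every population optimum, and some $P^j$ has more than one optimal quantizer.
\end{proposition}

\section{Consistency results}\label{sec:cons}

The sampling error enters only through
\[
\varepsilon_{\bn}=\rho(p_{\bn},p)=\Bigl(\sum_{j=1}^mW_2^2(P^j_{n_j},P^j)\Bigr)^{1/2}.
\]
The first theorem concerns the optimal values and does not require $\Theta$ to be bounded.

\begin{theorem}\label{thm:value}
For every $\bn$ we have $|\sqrt{L_{\bn}}-\sqrt L|\le\varepsilon_{\bn}$. Consequently $L_{\bn}\to L$ almost surely as $\bn\to\infty$.
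\end{theorem}

For the local and global clusters, take any estimates $\widehat\xi_{\bn}\in\Cb$ such that $f_{\bn}(\widehat\xi_{\bn})-L_{\bn}\to0$ almost surely. Exact minimizers over $\Cc$ or over $\Cb$ are special cases.

\begin{theorem}\label{thm:est}
If $\Theta$ is bounded, then $\Fc^*\ne\emptyset$, and almost surely, as $\bn\to\infty$,
\[
\rho^2(\widehat\xi_{\bn},\Fc^*)=\inf_{(\bG^0,\Hc^0)\in\Fc^*}\Bigl\{\sum_{j=1}^mW_2^2(\widehat G_j^{\bn},G_j^0)+W_2^2(\widehat\Hc^{\bn},\Hc^0)\Bigr\}\longrightarrow0 .
\]
\end{theorem}

\paragraph{Remark:}
(i) Theorem~\ref{thm:est} gives the printed conclusion in every case where the original argument is valid. That argument rests on the assertion that $\inf\{f(\xi):\xi\in\Cc,\ \rho(\xi,\Fc)\ge\delta\}>L$ for all $\delta>0$. When this is true, any sequence in $\Cc$ converging to a point of $\Fc^*$ approaches $\Fc$. So $\Fc$ is dense in $\Fc^*$ and $\rho(\cdot,\Fc)=\rho(\cdot,\Fc^*)$. For compact $\Theta$, Proposition~\ref{prop:closure}(b) shows that the printed statement holds verbatim outside the degenerate case described there.

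(ii) The proofs of Theorems~\ref{thm:value} and~\ref{thm:est} work for any fixed nonempty feasible set of measures, and measures of measures, on $\Theta$. In particular they cover, without change, the variant with shared atoms (MWMS) of \citet{Ho17}.

\medskip
The last theorem settles the conjecture in the remark following Theorem 4.2 of \citet{Ho17}.

\begin{theorem}\label{thm:unb}
The conclusions of Theorem~\ref{thm:est} also hold when $\Theta=\R^d$, and more generally when $\Theta$ is closed and convex.
\end{theorem}

\section{Discussion}\label{sec:disc}

Square roots, the triangle inequality and compactness all appear in the proof of \citet{Ho17}. The saving here comes from \eqref{eq:key}. For the values, their proof chooses a near-minimizer, rationalizes a difference of square roots, bounds the resulting quotients group by group, and then reverses the roles. Here the result is the fact that the distance to a set is $1$-Lipschitz, and the bound improves from the sum of the $m$ sampling errors to their Euclidean norm. For the estimates, their proof needs compactness of each constraint set, a separation inequality, and a comparison of $f_{\bn}$ with $f$ along the estimates that is left to the reader. Here the comparison is the same triangle inequality, and the only compactness used is that of the surrounding space.

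On unbounded domains, the proofs for barycenters and $k$-barycenters in \citet{LeGouic17}, \citet{Barrio19} and \citet{Jaffe24} extract a weak limit, identify it by lower semicontinuity, and then upgrade weak convergence to convergence in $W_2$. Appendix C replaces these steps by one inequality for the projection onto a ball, which passes unchanged from points to measures and to measures of measures. It does not require the atoms to stay bounded. It does use Euclidean geometry, and we make no claim about the estimates for general unbounded nonconvex $\Theta$, or about a growing number of groups.

\section*{Appendix A}

This appendix proves the two standard facts about $W_2$. Write $q\#\mu$ for the image of $\mu$ under a Borel map $q$.

\paragraph{PROOF OF LEMMA \ref{lem:round}}
We use two bounds, the second for measures $\nu,\nu'$ on a common finite set $N$:
\begin{align}
W_2^2(\mu,q\#\mu)&\le\int\rho^2(x,q(x))\,d\mu(x),\label{eq:r1}\\
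W_2^2(\nu,\nu')&\le(\operatorname{diam}N)^2\sum_{x\in N}|\nu\{x\}-\nu'\{x\}|.\label{eq:r2}
\end{align}
For the first, couple $x$ with $q(x)$. For the second, leave the common mass in place.

(a) Let $N$ be a finite $\eta$-net of $S$. By \eqref{eq:r2}, $\Pt(N)$ is a continuous image of a simplex, so it is compact. By \eqref{eq:r1}, every point of $\Pt(S)$ is within $\eta$ of it. The complete space $\Pt(S)$ is therefore totally bounded, hence compact.

(b) Simple functions are dense in $L^2(P)$, so some $q$ with finite range has $\int\|x-q(x)\|^2dP\le\eta^2$. By the strong law, almost surely $\int\|x-q(x)\|^2dP_n$ converges to this integral, and the weights of $q\#P_n$ converge to those of $q\#P$. Passing from $P_n$ to $P$ through $q\#P_n$ and $q\#P$, we get $\limsup_nW_2(P_n,P)\le2\eta$ from \eqref{eq:r1} and \eqref{eq:r2}. Take $\eta=1,\frac12,\frac13,\dots$. \qed

\section*{Appendix B}

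This appendix proves the two consistency theorems.

\paragraph{PROOF OF THEOREM \ref{thm:value}}
By \eqref{eq:key}, $\sqrt{L_{\bn}}$ and $\sqrt L$ are the distances from $p_{\bn}$ and from $p$ to the same set $\Phi(\Cc)$. They differ by at most $\rho(p_{\bn},p)=\varepsilon_{\bn}$, which tends to $0$ almost surely by Lemma~\ref{lem:round}(b). \qed

\paragraph{PROOF OF THEOREM \ref{thm:est}}
By \eqref{eq:key}, the triangle inequality and Theorem~\ref{thm:value}, almost surely
\[
\sqrt L\le\sqrt{f(\widehat\xi_{\bn})}\le\sqrt{f_{\bn}(\widehat\xi_{\bn})}+\varepsilon_{\bn}\longrightarrow\sqrt L .
\]
Let $D$ be a closed ball containing $\Theta$. Then $\Cb$ lies in $\mathcal K_D=\Pt(D)^m\times\Pt(\Pt(D))$, which is compact by Lemma~\ref{lem:round}(a). In particular,
\begin{equation}\label{eq:sub}
\text{every sequence $\xi_l\in\Cb$ with $f(\xi_l)\to L$ has a convergent subsequence.}
\end{equation}
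The limit belongs to $\Fc^*$ because $f$ is continuous. So $\Fc^*\ne\emptyset$, and no sequence of estimates with $\bn\to\infty$ can stay a fixed distance away from $\Fc^*$. \qed

\section*{Appendix C}

This appendix removes the boundedness assumption.

\paragraph{PROOF OF THEOREM \ref{thm:unb}}
Boundedness was used only to obtain \eqref{eq:sub}, so it suffices to prove \eqref{eq:sub} again. Translate so that $0\in\Theta$. Let $D$ be the closed ball of radius $R$ about $0$, let $T$ be the nearest-point projection onto $D$, and put $\tau(x)=\|x-Tx\|=(\|x\|-R)_+$. Convexity gives $T(\Theta)\subset\Theta$. Extend $T$ and $\tau$, first to $\Pt(\R^d)$ and then to $\Pt(\Pt(\R^d))$, by
\[
T\mu=T\#\mu,\qquad\tau(\mu)=\|\tau\|_{L^2(\mu)}.
\]
We claim that at each of the three levels
\begin{equation}\label{eq:firm}
\rho(u,Tu)\le\tau(u),\qquad
\rho^2(Tu,Tv)+\bigl(\tau(u)-\tau(v)\bigr)^2\le\rho^2(u,v).
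\end{equation}

On $\R^d$ this comes from the classical firm nonexpansiveness of projections \citep[Chapter 4]{BC11}. Indeed, $\langle u-Tu,Tv-Tu\rangle\le0$, and likewise with $u$ and $v$ exchanged. So $Tu-Tv$ and $(u-Tu)-(v-Tv)$ have a nonnegative inner product. Their sum is $u-v$, and the second vector has norm at least $|\tau(u)-\tau(v)|$.

If \eqref{eq:firm} holds at one level, then $T$ and $\tau$ are Lipschitz there, so their extensions are well defined. The first inequality passes to the next level by \eqref{eq:r1}. For the second, integrate against any coupling of $\mu$ and $\nu$. The first term becomes at least $W_2^2(T\mu,T\nu)$, and the second at least $(\tau(\mu)-\tau(\nu))^2$ by the triangle inequality in $L^2$. Taking the infimum over couplings proves the claim.

Now let $\xi=(\bG,\Hc)\in\Cb$ and put
\[
a=\Bigl(\sum_j\tau(G_j)^2\Bigr)^{1/2},\qquad b=\Bigl(\sum_j\tau(P^j)^2\Bigr)^{1/2}.
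\]
Define $T\xi$ coordinatewise and let $Tp=(TP^1,\dots,TP^m,0)$. Note that $TQ_{\bG}=Q_{T\bG}$ and $\tau(Q_{\bG})=a/\sqrt m$. Applying \eqref{eq:firm} to each term of $f$, and using $\sum_j(\tau(G_j)-\tau(P^j))^2\ge(a-b)^2$, gives
\[
f(\xi)\ge\rho^2(\Phi(T\xi),Tp)+(a-b)^2+\bigl(\tau(\Hc)-a/\sqrt m\bigr)^2 .
\]
Since $T$ does not increase the number of atoms, $T\xi\in\Cb$ by Proposition~\ref{prop:closure}(a). Thus $\rho(\Phi(T\xi),p)\ge\sqrt L$. As $\rho(p,Tp)\le b$, the first term on the right is at least $(\sqrt L-b)_+^2\ge L-2b\sqrt L$. With $s=(f(\xi)-L+2b\sqrt L)^{1/2}$, it follows that $a\le b+s$ and $\tau(\Hc)\le a+s$. Since $T\xi\in\mathcal K_D$,
\[
\rho(\xi,\mathcal K_D)\le\rho(\xi,T\xi)\le a+\tau(\Hc)\le2b+3\bigl(f(\xi)-L+2b\sqrt L\bigr)^{1/2}.
\]
The number $b$ does not depend on $\xi$, and $b\to0$ as $R\to\infty$ by dominated convergence. So if $f(\xi_l)\to L$, then for every $\eta>0$ all but finitely many $\xi_l$ lie within $\eta$ of one compact set $\mathcal K_D$. The sequence is therefore totally bounded in the complete space $\mathcal X$, which proves \eqref{eq:sub}. \qed

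\section*{Appendix D}

This appendix verifies the statements of Section~\ref{sec:ex}.

\paragraph{PROOF OF PROPOSITION \ref{prop:closure}}
(a) Let $Z$ be a closed subset of a complete separable metric space $S$. For $\mu\in\Pt(S)$ and $\nu\in\Pt(Z)$ we have $W_2^2(\mu,\nu)\ge\int\rho^2(x,Z)\,d\mu$, so $\Pt(Z)$ is closed. Suppose $\mu$ has support points $x_0,\dots,x_k$ at mutual distances at least $4r>0$. Any $\nu\in\Oc_k(Z)$ misses the open ball of radius $2r$ about one of them, so
\[
W_2^2(\mu,\nu)\ge r^2\min_i\mu\{x:\rho(x,x_i)<r\}>0 .
\]
Hence $\Oc_k(Z)$ is closed. Taking $Z=\Theta$ and $Z=\Pt(\Theta)$ shows that the product in (a) is closed. The set $\Cc$ is dense in it: $\Pt(\Theta)$ has at least $M$ points because $\Cc\neq\emptyset$, so missing atoms of $\Hc$ can be added with arbitrarily small weights.

(b) Take $(\bG,\Hc)\in\Fc^*\setminus\Fc$. By (a), $\Hc$ has fewer than $M$ atoms. If $\Hc\ne Q_{\bG}$, an optimal plan from $Q_{\bG}$ to $\Hc$ moves some mass away from some $G_j$. Leaving that mass at $G_j$ adds at most one atom to $\Hc$ and lowers $f$, which is impossible. So $\Hc=Q_{\bG}$, and $G_1,\dots,G_m$ take fewer than $M$ distinct values.

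We can therefore replace any one $G_j$ by any element of $\Oc_{k_j}(\Theta)$, and $\Hc$ by the new $Q_{\bG}$, without leaving $\Cb$. Hence each $G_j$ is an optimal quantizer of $P^j$, and $L$ is the sum of the $m$ optimal quantization costs. This forces every point of $\Fc^*$ to consist of optimal quantizers together with $\Hc=Q_{\bG}$. If all these quantizers were unique, $\Fc^*$ would be a single point, contrary to $\emptyset\ne\Fc\ne\Fc^*$. \qed

\paragraph{Quantizers of the three-point law}
Consider an optimal quantizer on the line, and assign each point to a nearest atom, breaking ties in any way. Each atom whose cell has positive mass must be the mean of that cell, since otherwise moving it would lower the cost. For positive weights $u,v,w$ at $-1,0,1$ and $k=2$, an optimal quantizer therefore merges $0$ with one endpoint at their mean. The two costs are $uv/(u+v)$ and $vw/(v+w)$, so the lighter endpoint is the one merged. For $P$ there is a tie, which gives exactly $A$ and $B$.

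For an empirical measure of $P$, the atoms of an optimal quantizer are averages of observations, so they are rational points of $[-1,1]$. The number of observations at $-1$ minus the number at $1$ is a nondegenerate symmetric random walk, so almost surely it is positive infinitely often. Along those sample sizes the optimal quantizer is eventually unique, and it tends to $A$ by the strong law.

\paragraph{Verification of the examples}
The objective is never less than the sum of the optimal quantization costs on the line. Equality holds exactly when each $G_j$ is an optimal quantizer and $\Hc=Q_{\bG}$. If $\Cc$ contains such points, they are therefore precisely the minimizers.

In Example 1, the point $c$ is irrational. Removing it excludes $A$, but neither $B$ nor any empirical quantizer. The claims follow.

In Example 2, an optimal quantizer $G$ of $P^2$ satisfies $W_2(G,A)\le2W_2(P^2,A)\le2\eta$. For small $\eta$ it thus has one atom near $-1$ and one near $c$, and its cells separate the two intervals that carry $P^2$. Taking means gives $G=A$. Of the pairs $(A,A)$ and $(B,A)$, only the second gives a measure $Q_{\bG}$ with exactly two atoms, which identifies $\Fc$. Since $P^2$ has a density, almost surely every average of finitely many observations from group 2 is irrational. The empirical quantizers of the two groups then differ for every $\bn$, so they yield points of $\Cc$, and these are all the empirical minimizers. For any choice of them, almost surely,
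\[
\limsup_{\bn\to\infty}\rho(\widehat\xi_{\bn},\Fc)\ge W_2(A,B)>0 .
\]

\end{document}
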